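# Ordering Training Points by Membership Inference Vulnerability

Claude

*Autonomous unpublished manuscript*

## Abstract

Per-sample privacy audits rank training points by a score, although the exposure of a point to membership inference attacks (MIAs) is a whole curve. We ask: *when is one training point more vulnerable than another at every false positive rate?* For least squares with Gaussian noise and any known design, this happens exactly when both its leverage and its maximal likelihood ratio are at least as large. A sharp threshold follows. Vulnerability always grows with leverage, and extra training data can never hurt a point, if and only if its structural error is at most $2\sqrt2$ noise standard deviations. For extreme outliers, quadrupling the data can raise the optimal true positive rate from nearly zero to nearly one. When the design is Gaussian and hidden from the attacker, we prove finite-sample bounds that locate the leverage threshold at the same value, up to $O(1/(n-p))$. Finally, we show that the Newton-step score decides which outliers are exposed at very low false positive rates, while the leave-one-out gap that it approximates does not.

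## 1 Introduction

Membership inference attacks test whether a given point was used to train a model [2]. Their success varies widely between points, and it is commonly reported as a true positive rate (TPR) at a low false positive rate (FPR) [3]. Measuring it point by point takes many shadow models, so auditors would like a cheap score that puts the points in the right order.

Dorseuil, Atif and Cappé [1] build such scores from Gaussian linear regression, conditioned on one target point. They reduce the target to its leverage and its structural error. From simulations and the expected leave-one-out gap, they conclude that vulnerability increases with both quantities and diminishes as the dataset grows. Any such ranking presupposes an answer to a more basic question: *when is one training point more vulnerable than another at every false positive rate?*

Including a point has two effects on the prediction at that point: it moves the mean and it shrinks the variance. Analyses that keep only the first effect produce nested trade-off curves, and hence a total order. With both effects the curves can cross. We show that they cross exactly when their two ends are ordered differently, so two numbers settle every comparison.

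Section 3 proves this characterization and derives the threshold $2\sqrt2$. About $0.47\%$ of points drawn from the model exceed it, and such label outliers are the points that audits look for. Section 4 treats the exact random-design model of [1], without a large-sample approximation. Section 5 turns to retraining-free scores and the logistic loss. Section 6 gives an example in which more data raise the TPR at $1\%$ FPR from $38\%$ to $64\%$.

## 2 Related Work

**Per-Sample Vulnerability.** The closest work is [1], from which we take the model, the parametrization and the scores. For the empirical mean, Azize and Basu [4] obtain the limiting optimal TPR $\Phi(\Phi^{-1}(\alpha)+\sqrt{m})$ at FPR $\alpha$, where $m$ is a rescaled squared Mahalanobis distance. Michel, Basu and Kaufmann [5] factor the corresponding quantity for regression gradients into a residual term and a leverage term. In these analyses one number orders all targets. Tan et al. [6] study a test between centered Gaussians of unequal variance in overparameterized regression.

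**Effect of the Sample Size.** Tobaben et al. [7] derive a power-law decay of each point's vulnerability in a model with equal IN and OUT scales. Hayes et al. [8] observe that attack success on language models is not monotone in the dataset size. We give an exact condition for non-monotonicity in least squares, without claiming that it explains their experiments.

**Comparing Trade-off Curves.** Dominance at every FPR is Blackwell's order [9], which Dong, Roth and Su [10] use to compare privacy guarantees. The optimal ROC curve of two normal laws was studied by Metz and Pan [11] and Hillis [12]. Wei et al. [13] express the hockey-stick divergence of any Gaussian pair through generalized chi-squared laws. They prove monotonicity in leverage for random projections, where the two means coincide. Wang [14] writes the privacy loss of posterior sampling in terms of leverage and residual. These works compute or bound individual curves. We know of no earlier characterization of dominance when mean and variance both differ.

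## 3 The Vulnerability Order in the Linear Regression Case

### 3.1 Problem Setup and Notation

The background sample has a design $X\in\mathbb R^{(n-1)\times p}$ with $G=X^\top X$ invertible. Its responses are independent, with $Y_j\sim\mathcal N(\Theta^\top x_j,\Sigma_y)$ in $\mathbb R^d$ and $\Sigma_y\succ0$. The target $z=(x,y)$ is fixed, with $x\ne0$. The least squares estimator $\hat\Theta$ is trained without the target (OUT, law $Q$) or with it (IN, law $P$). The attacker sees $\hat\Theta$ and knows $z$, $\Theta$ and $\Sigma_y$. In this section the design is arbitrary and also known.

The leave-one-out leverage, the leverage, the structural error and its normalized square are
$$
q=x^\top G^{-1}x,\qquad h=\frac q{1+q},\qquad \varepsilon=y-\Theta^\top x,\qquad \kappa=\varepsilon^\top\Sigma_y^{-1}\varepsilon .
$$
For scalar responses, $\kappa=\varepsilon^2/\sigma^2$. By translating and whitening we may take $\Theta=0$ and $\Sigma_y=I_d$, with $\varepsilon\ge0$ if $d=1$. In these *normalized units*, $u=\hat\Theta^\top x$ is the prediction and $r=\varepsilon-u$ is the residual.

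Let $\mathrm{TPR}(\alpha)$ be the largest true positive rate of an attack with FPR at most $\alpha$. We write $z\succeq z'$ if $\mathrm{TPR}_z(\alpha)\ge\mathrm{TPR}_{z'}(\alpha)$ for all $\alpha\in(0,1)$. The two points may belong to different regression problems with the same $d$.

### 3.2 The Likelihood Ratio and Its Ceiling

**Lemma 3.1 (Reduction to a Gaussian Pair).** *Testing OUT against IN is equivalent to testing $\mathcal N(0,I_d)$ against $\mathcal N(\mu\mathbf e_1,c^2I_d)$, where $\mu=\sqrt{\kappa h(1-h)}$ and $c=1-h$. In normalized units, the likelihood ratio is*
$$
L=(1+q)^d\exp\big(u^\top r-q\|r\|^2/2\big).\tag{1}
$$
*It is largest at $r=\varepsilon/(2+q)$, where its logarithm equals*
$$
D=d\log(1+q)+\frac{\kappa}{2(2+q)}=-d\log c+\frac{\mu^2}{2(1-c^2)}.\tag{2}
$$

We call $D=\max\log L$ the *ceiling* of the point. Every attack satisfies $\mathrm{TPR}\le e^D\,\mathrm{FPR}$, and this factor is approached as the FPR tends to zero.

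The optimal attack thus accepts residuals near $\varepsilon/(2+q)$, rather than near zero. Even for an attacker who sees only the loss, with $d=1$, the likelihood ratio is not monotone once $\kappa>q$ (Appendix A.4). In that range, Corollary 3.3 of [1] describes the loss-threshold attack and not the optimal one.

### 3.3 Two Numbers Determine the Order

**Theorem 3.2 (Vulnerability Order).** *For any two points,*
$$
z\succeq z'\quad\Longleftrightarrow\quad h\ge h'\ \text{ and }\ D\ge D'.
$$

The ceiling governs the curve as the FPR tends to zero, and the leverage governs it as the FPR tends to one. The theorem says that dominance at these two ends forces dominance everywhere between them. If $h>h'$ but $D<D'$, the curves cross, so no scalar score ranks points correctly at all FPRs.

Every pair $(\mu,c)\in[0,\infty)\times(0,1)$ arises from some point. For $d=1$, Theorem 3.2 therefore determines the Blackwell order on all pairs of normal laws whose alternative has the smaller variance.

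### 3.4 A Sharp Threshold for Leverage and Sample Size

Since $D$ increases with $\kappa$, vulnerability is always monotone in the structural error, as [1] observed. The dependence on leverage is different. It also determines the effect of more data, because appending rows to $X$ can only lower $h$.

**Corollary 3.3 (Sharp Threshold).** *Fix $\kappa$.*

1. *If $\kappa\le8d$, then $\mathrm{TPR}_h(\alpha)$ is nondecreasing in $h$ for every $\alpha$. Appending background samples never raises the TPR at any FPR, whatever the old and new features are.*
2. *If $\kappa>8d$, let $h_*\in(0,1)$ solve $h_*^2/(1-h_*)=\kappa/(2d)-4$. Vulnerability is monotone on $[h_*,1)$. For $0<h'<h\le h_*$, however, $\mathrm{TPR}_{h'}(\alpha)>\mathrm{TPR}_h(\alpha)$ for all sufficiently small $\alpha$.*
3. *In case 2 with $d=1$ and $h'$ small enough, the strict inequality persists when the attacker at leverage $h'$ sees only the loss.*

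At a fixed FPR, the advantage of the attack does vanish as $h\to0$. The ceiling tends to $\kappa/4$ instead, and for $\kappa>8d$ it approaches this limit from below.

The proofs for this section are in Appendix A.

## 4 The Case of a Hidden Gaussian Design

We now take the model of [1] exactly. Responses are scalar, the rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, and the attacker knows $\Sigma$ but not $X$. Put $k=n-p\ge4$, and let $\bar h=x^\top\Sigma^{-1}x$ be the population leverage. Then $q=\bar h/V$ with $V\sim\chi^2_k$ [1, Lemma 3.1].

Both hypotheses are now mixtures over $V$. Blackwell dominance need not survive mixing over an unobserved variable, so Corollary 3.3 does not apply. We start again from the likelihood ratio.

**Lemma 4.1 (Likelihood Ratio for a Hidden Design).** *In normalized units, the likelihood ratio of the full parameter vector depends only on $u$:*
$$
L(u)=e^{ur}\;\mathbb E\Big[(1+\tilde q)\,e^{-\tilde q r^2/2}\Big],\qquad \tilde q=\frac{\bar h+u^2}{W},\quad W\sim\chi^2_{k+1}.
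$$

**Theorem 4.2 (Finite-Sample Threshold).** *Fix $\kappa=\varepsilon^2/\sigma^2$.*

1. *If $\kappa\le8-192/(k+1)$, then $\mathrm{TPR}_{\bar h}(\alpha)$ is nondecreasing in $\bar h\in(0,\infty)$ for every $\alpha$.*
2. *If $k\ge8$ and $\kappa\ge8+18/(k-7)^2$, then for $0<\bar h'<\bar h\le1$ we have $\mathrm{TPR}_{\bar h'}(\alpha)>\mathrm{TPR}_{\bar h}(\alpha)$ for all sufficiently small $\alpha$.*
3. *If $k\to\infty$ and $\bar h/k\to q\in(0,\infty)$, then $\mathrm{TPR}(\alpha)$ converges to its known-design value at $q$.*

The first statement has no error term, and it covers all leverages and all FPRs at once. Together with the second, it locates the threshold at $8+O(1/k)$. The third transfers the reversals of Corollary 3.3, in leverage and in sample size, to FPRs that do not depend on $n$.

The proofs for this section are in Appendix B.

## 5 Retraining-Free Scores and the Logistic Loss

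### 5.1 The Newton Step and the Leave-One-Out Gap

Return to a known design with $d=1$, and let $\hat e$ be the training residual of a member. The influence estimate, the Newton-step estimate and the exact gap are [1, Section 4.2]
$$
\widehat{\Delta\ell}^{\rm IF}=2\hat e^2h,\qquad
\widehat{\Delta\ell}^{\rm NS}=\frac{2\hat e^2h}{1-h},\qquad
\Delta\ell=\frac{\hat e^2h(2-h)}{(1-h)^2}.
$$
In [1], the first two are judged by how much of the third they capture. For outliers at low FPR, the Newton step is itself the right quantity.

**Theorem 5.1 (Zero-One Law for the Newton Score).** *Fix $h$. Let $\alpha\to0$ while $\kappa/\log(1/\alpha)$ tends to a finite limit. Then $\widehat{\Delta\ell}^{\rm NS}/\big(4\sigma^2\log(1/\alpha)\big)$ converges in probability to*
$$
\tau=\lim\frac{\kappa\,h(1-h)}{2\log(1/\alpha)}.
$$
*If $\tau>1$, a threshold on the loss has FPR at most $\alpha$ and TPR tending to one. If $\tau<1$, then $\mathrm{TPR}(\alpha)\to0$.*

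The other two scores differ from the Newton score by nonconstant functions of $h$. Take two points with different leverages and with $\tau$ just on either side of one. This shows that each of those scores ranks some point with $\mathrm{TPR}\to0$ above some point with $\mathrm{TPR}\to1$.

The theorem also shows how large the reversal can be. Take $\kappa=10\log(1/\alpha)$ and $h=4/5$, so that $\tau=4/5$ and every white-box attack fails. Using four copies of the design, with independent responses, gives $h=1/2$ and $\tau=5/4$. A plain loss threshold now succeeds.

### 5.2 The Logistic Loss

For classification we use an idealized model. The loss of the background sample is replaced by a quadratic, and its minimizer by a Gaussian vector whose covariance is the inverse Hessian. Let $m$ be the true margin of the target, so that its label has probability $\pi=1/(1+e^{-m})$. The attacker sees the fitted margin $v$, where
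$$
\text{OUT: } v=U\sim\mathcal N(m,q),\qquad
\text{IN: } v=\arg\min_t\Big\{\frac{(t-U)^2}{2q}+\log(1+e^{-t})\Big\}.\tag{3}
$$
As before, $q$ is the leave-one-out leverage. The next result is exact for (3). We do not prove a finite-sample version for logistic regression.

**Proposition 5.2 (Logistic Threshold).** *Let $\pi_*=1/(1+2e^3)\approx2.43\%$.*

1. *If $\pi>\pi_*$, there is $q_0>0$ such that $\mathrm{TPR}_q(\alpha)$ is nondecreasing on $(0,q_0)$ for every $\alpha$. If $\pi<\pi_*$, the ceiling is strictly decreasing on some interval $(0,q_0)$.*
2. *For every $\pi$, the optimal balanced attack accuracy exceeds $3/4$ for all large $q$, and tends to $3/4$ as $q\to\infty$.*

At low leverage there is again a sharp threshold. Over the whole range of leverages, vulnerability is monotone for no point, even when measured by accuracy.

The proofs for this section are in Appendix C.

## 6 A Numerical Illustration

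Table 1 evaluates the closed forms for one outlier. By Theorem 4.2, the TPR column also gives the limits for a hidden Gaussian design with $\bar h=p\to\infty$ and $n/p=1.25$, $2$ and $5$.

**Table 1.** A point with $\varepsilon=5$ and $\sigma=1$. The three scores are expectations.

| Copies of the design | $h$ | $\Delta\ell$ | $\widehat{\Delta\ell}^{\rm IF}$ | $\widehat{\Delta\ell}^{\rm NS}$ | $D$ | TPR at 1% FPR |
|---|---|---|---|---|---|---|
| 1 | 0.8 | 27.84 | 1.86 | 9.28 | 3.69 | 38% |
| 4 | 0.5 | 19.50 | 6.50 | 13.00 | 4.86 | 64% |
| 16 | 0.2 | 9.09 | 6.46 | 8.08 | 5.78 | 34% |

The reversal can be checked by hand. In the first row, the ceiling limits every attack to $0.01\cdot5e^{25/12}<0.41$. In the second, a one-sided test achieves $\Phi\big(5-2\Phi^{-1}(0.99)\big)>0.63$.

## 7 Conclusion

In least squares with a known design, per-sample vulnerability is the product order on leverage and ceiling. The rules that leverage exposes a point and that data protect it hold at every FPR exactly up to a structural error of $2\sqrt2\,\sigma$. For extreme outliers, the Newton-step score determines exposure.

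The results have limits. They assume Gaussian noise and say nothing about feature learning. At small leverage the reversal needs a very small FPR, since the likelihood ratio peaks far in the tail. For a hidden design, exact monotonicity is proved in the leverage, while the dependence on $n$ is obtained only in the limit.

## Appendix A: Omitted Proofs from Section 3

All proofs use normalized units. We write $\Lambda=\log L$, and $f_P,f_Q$ for densities.

### A.1 Standard Facts on Binary Tests

**(F1)** For $\gamma>0$, let $H(\gamma)=\sup_S\{P(S)-\gamma Q(S)\}$. The supremum is attained at $S=\{L>\gamma\}$. The following are equivalent [9, 10]: $\mathrm{TPR}\ge\mathrm{TPR}'$ everywhere; $H\ge H'$ everywhere; and $\mathbb E_Q\varphi(L)\ge\mathbb E_{Q'}\varphi(L')$ for all convex $\varphi$.

**(F2)** By the Neyman–Pearson lemma, $\mathrm{TPR}(\alpha)/\alpha\to e^D$ as $\alpha\to0$. A strictly larger ceiling therefore gives a strictly larger TPR at all small FPRs.

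**(F3)** Let $(P_t,Q_t)$ be continuous in total variation. Its *frozen derivative* at $t$ is the derivative of $t'\mapsto(P_{t'}-\gamma Q_{t'})(\{L_t>\gamma\})$ at $t'=t$. This function lies below $H_{t'}(\gamma)$ and touches it at $t$. If all frozen derivatives are nonnegative, the continuous function $t\mapsto H_t(\gamma)$ has nonnegative right Dini derivatives, so it is nondecreasing.

**(F4)** Suppose that $D_t=\max\Lambda_t$ is continuous, and that for each $t$ we have $\partial_t\Lambda_t<0$ at a maximizer. Then $D_{t'}>D_t$ for $t'$ slightly below $t$. On any compact interval, $D$ can thus be maximal only at the left endpoint, so it is strictly decreasing.

### A.2 Proof of Lemma 3.1 (Reduction to a Gaussian Pair)

The OUT estimator $\hat\Theta_-$ has independent $\mathcal N(0,G^{-1})$ columns. Hence $U=\hat\Theta_-^\top x\sim\mathcal N(0,qI_d)$ is independent of $N=\hat\Theta_--G^{-1}xU^\top/q$. By the Sherman–Morrison formula, under IN,
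$$
\hat\Theta=\hat\Theta_-+\frac{G^{-1}x(\varepsilon-U)^\top}{1+q},\qquad u=\frac{U+q\varepsilon}{1+q}.
$$
Under both hypotheses $\hat\Theta=N+G^{-1}xu^\top/q$, so $u$ is sufficient. Dividing $u$ by $\sqrt q$ and rotating gives the stated pair.

Under IN we have $U=u-qr$, and the change of variables has Jacobian $(1+q)^d$. This gives (1). The exponent in (1) equals $\varepsilon^\top r-(1+q/2)\|r\|^2$, and maximizing it gives (2). ∎

### A.3 Proof of Theorem 3.2 (Vulnerability Order)

*Necessity.* Suppose $z\succeq z'$. Then $D\ge D'$ by (F2). In the reduced pair, with observation $\zeta$,
$$
\Lambda(\zeta)=D-\frac{c^{-2}-1}{2}\Big\|\zeta-\frac{\mu\mathbf e_1}{1-c^2}\Big\|^2 .
$$
For $t>0$, the moment $\mathbb E_QL^{-t}$ is thus finite if $t(c^{-2}-1)<1$ and infinite if $t(c^{-2}-1)>1$. If $c>c'$, some $t$ makes it finite for $z$ and infinite for $z'$. This contradicts (F1), so $h\ge h'$.

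*Sufficiency.* Parametrize the pairs by $(c,D)$, with $\mu^2=2(1-c^2)(D+d\log c)$. Start at $(c',D')$, raise the ceiling to $D$, and then lower the scale to $c$. In the interior of each segment, $\mu$ is positive and smooth. By (F3), it suffices to show that the frozen derivative is nonnegative whenever $\dot c\le0$ and $\dot D\ge0$.

The law $Q$ does not move, and $S=\{L>\gamma\}$ is empty or a ball. In the second case, $P(S)$ is the standard Gaussian measure of a ball with some radius $R$ and center $\xi\mathbf e_1$, where $\xi=c\mu/(1-c^2)$. When $S$ is frozen, this center moves at rate $-(\dot\mu+\xi\dot c)/c$ and the radius at rate $-R\dot c/c$.

Let $\nu$ be the first coordinate of a uniform unit vector in $\mathbb R^d$. On the boundary of the ball, the Gaussian density is proportional to $e^{-\xi R\nu}$. Integrating the normal velocity and using the symmetry of $\nu$, we find that the frozen derivative is a positive multiple of
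$$
(\dot\mu+\xi\dot c)\,\frac{\mathbb E[\nu e^{\xi R\nu}]}{\mathbb E[e^{\xi R\nu}]}-R\dot c.\tag{4}
$$
Since $\mathbb E\nu^{2j+2}=\frac{2j+1}{d+2j}\,\mathbb E\nu^{2j}$, we have for $t\ge0$
$$
0\le\mathbb E[\nu e^{t\nu}]=\sum_{j\ge0}\frac{t}{d+2j}\,\frac{t^{2j}\,\mathbb E\nu^{2j}}{(2j)!}\le\frac td\,\mathbb E[e^{t\nu}].
$$
The ratio in (4) therefore equals $\lambda\xi R/d$ for some $\lambda\in[0,1]$. Differentiating (2) gives $c\dot D=-d\,\dot c+\xi(\dot\mu+\xi\dot c)$. Hence (4) equals
$$
R\Big[(1-\lambda)(-\dot c)+\lambda\,\frac{c\dot D}{d}\Big]\ge0 .\qquad∎
$$

### A.4 Proof of Corollary 3.3 (Sharp Threshold)

By (2),
$$
\frac{\partial D}{\partial q}=\frac{1}{2(2+q)^2}\Big[8d+\frac{2d\,h^2}{1-h}-\kappa\Big].
$$
This is positive for all $h$ if $\kappa\le8d$. Otherwise it is negative below $h_*$ and positive above. Statements 1 and 2 follow from Theorem 3.2 and (F2).

For statement 3, let $d=1$. Under OUT and given $|r|=t$, the values $r=\pm t$ have weights proportional to $e^{\pm\varepsilon t/q}$. Averaging (1) gives the likelihood ratio of $|r|$:
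$$
L_{\rm loss}(t)=(1+q)\,e^{-(1+q/2)t^2}\,\frac{\cosh\big((1+q)\varepsilon t/q\big)}{\cosh(\varepsilon t/q)}.
$$
As $q\to0$, $L_{\rm loss}(\varepsilon/2)\to e^{\kappa/4}$. The ceiling at any $h\le h_*$ is strictly below $\kappa/4$, so (F2) applies. ∎

The coefficient of $t^2$ in the expansion of $\log L_{\rm loss}$ at zero is $(1+q/2)(\kappa/q-1)$, while $L_{\rm loss}$ vanishes at infinity. This proves the non-monotonicity noted in Section 3.2.

## Appendix B: Omitted Proofs from Section 4

We may assume $\Sigma=I_p$. Throughout, $A=\bar h+u^2$, $s=r^2$ and $w=u-r=2u-\varepsilon$.

### B.1 Proof of Lemma 4.1 (Likelihood Ratio for a Hidden Design)

Under OUT, $G\sim\mathcal W_p(I,n-1)$. Given $G$, the estimator has density proportional to $|G|^{1/2}e^{-t^\top Gt/2}$. Multiplying the two densities shows that, given $\hat\theta=t$,
$$
G\sim\mathcal W_p\big((I+tt^\top)^{-1},\,n\big).
$$
If $G\sim\mathcal W_p(M,n)$, then $x^\top M^{-1}x/x^\top G^{-1}x\sim\chi^2_{n-p+1}$ [15, Theorem 3.2.12]. Thus, given $\hat\theta$, the variable $q$ has the law of $\tilde q=A/W$.

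The design has the same law under both hypotheses. The likelihood ratio of $\hat\theta$ is therefore the conditional expectation of (1) under OUT, which is the stated formula. ∎

In particular $u$ is sufficient. From now on, $P$ and $Q$ denote its laws.

### B.2 Auxiliary Estimates

Regard $A>0$ and $s\ge0$ as free variables. For $j=0,1,2$, put $m_j=\mathbb E[\tilde q^{\,j}e^{-s\tilde q/2}]$, and define
$$
F=\log(m_0+m_1),\qquad \eta=\frac{m_1}{m_0+m_1},\qquad \rho=\frac{m_2}{m_1}.
$$
The ratio $m_{j+1}/m_j$ is the mean of the density proportional to $t^{\,j-(k+3)/2}e^{-A/(2t)-st/2}$ on $(0,\infty)$. By monotone likelihood ratios, it increases with $A$ and decreases with $s$. The same is then true of $\eta$.

At $s=0$ we have $m_1/m_0=A/(k-1)$ and $\rho=A/(k-3)$. Cauchy–Schwarz gives $m_1/m_0\le\rho$. Consequently
$$
\frac\eta A\le\frac1{k-1},\qquad \eta(1+\rho)\le\rho\le\frac A{k-3}.\tag{5}
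$$
Differentiating under the expectation gives
$$
\partial_sF=-\frac{\eta(1+\rho)}2,\qquad \partial_AF=\frac{\eta\,\Delta}{2A},\qquad\text{where }\Delta=2-s(1+\rho).\tag{6}
$$
Since $\Lambda(u)=ur+F(\bar h+u^2,r^2)$, the derivative $\partial_{\bar h}\Lambda$ has the sign of $\Delta$. Moreover,
$$
\Lambda'(u)=-w+\eta\Big[(1+\rho)r+\frac{u\Delta}A\Big]
=-w+\frac{2u\eta}A+\frac{\eta(1+\rho)}A\,r\,(\bar h+uw).\tag{7}
$$
Finally, $\Lambda\le ur+\log(1+A/(k-1))$, which tends to $-\infty$ as $|u|\to\infty$, locally uniformly in $\bar h$. The sets $\{L>\gamma\}$ are therefore bounded, and the ceiling is attained and continuous in $\bar h$.

### B.3 Proof of Theorem 4.2 (Finite-Sample Threshold)

**Statement 1.** Put $K=\varepsilon^2/4$. The hypothesis reads $K\le2-48/(k+1)$, which forces $k\ge23$. Note that $ur\le K$ for all $u$.

By (F3), it suffices to show that every component $(a,b)$ of $\{L>\gamma\}$ makes a nonnegative contribution $I$ to the frozen derivative in $\bar h$. At its endpoints, $L(a)=L(b)=\gamma$. Subscripts $a$ and $b$ denote values there.

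*Two formulas for $I$.* The OUT law is a scaled Student law, with $f_Q\propto\bar h^{k/2}A^{-(k+1)/2}$. Differentiating $(L-\gamma)f_Q$ gives
$$
I=\int_a^b\Big[L\,\frac{\eta\Delta}{2A}+(L-\gamma)\,\frac{ku^2-\bar h}{2\bar hA}\Big]f_Q\,du.\tag{8}
$$
For the second formula, condition on $q=\bar h/V$. The two distribution functions are then $\Phi(u/\sqrt q)$ and $\Phi((u-qr)/\sqrt q)$. Let $\phi_q$ be the $\mathcal N(0,q)$ density. Applying $2\bar h\partial_{\bar h}=2q\partial_q$ to them gives
$$
-u\,\phi_q(u)\qquad\text{and}\qquad-(u+qr)\,e^{ur-qr^2/2}\,\phi_q(u).
$$
Under OUT, the law of $q$ given $u$ is that of $\tilde q$. Averaging over $V$ thus turns these expressions into $-uf_Q$ and $-e^{ur}(um_0+rm_1)f_Q=-(u-\eta w)Lf_Q$. Therefore
$$
2\bar h\,I=\gamma\,\big[\,w\,\eta\,f_Q\,\big]_a^b.\tag{9}
$$

*Location of the component.* We first check that $\Lambda'>0$ for $u<\varepsilon/2$. If $u\le0$, then (5) and the second form of (7) give $\Lambda'\ge r>0$. If $0<u<\varepsilon/2$, they give $\Lambda'\ge|w|\,(1-ur/(k-3))>0$. Hence $b>\varepsilon/2$.

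If $a\le\varepsilon/2$, then $w_a\le0<w_b$, and $I\ge0$ by (9). Assume from now on that $a>\varepsilon/2$. Let $\delta=b-a$, and let $u_0,r_0,w_0$ be the values at the midpoint. Then $A_b-A_a=2\delta u_0$ and $s_a-s_b=2\delta r_0$. The equation $\Lambda(a)=\Lambda(b)$ becomes
$$
\delta w_0=F(A_b,s_b)-F(A_a,s_a).\tag{10}
$$
If $r_0\le0$, then (5), (6) and (10) give $u_0\le w_0\le2u_0/(k-1)$, which is impossible. Thus $r_0>0$. It follows that $u_0<\varepsilon$, $b<3\varepsilon/2$, $s_b<s_a$, and $s\le K$ on $[a,b]$.

*Small leverage, $\bar h\le K$.* On $(a,b)$ we have $ku^2\ge\bar h$ and $A\le10K\le20$. By (5) and $k\ge23$,
$$
s(1+\rho)\le K+\frac{40}{k-3}\le K+\frac{48}{k+1}\le2 .
$$
Both terms in (8) are therefore nonnegative.

*Large leverage, $\bar h>K$.* Now $A_a\ge2K$. Bound the right side of (10) by first lowering $s$ at $A=A_a$, and then raising $A$ at $s=s_b$. By (5), (6) and $s_b\le2$,
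$$
(k-3)\,w_0\le A_ar_0+(2-s_b)\,u_0.\tag{11}
$$
Put $\Pi=u_0w_0$. We have $u_0r_0\le K$ and $u_0^2=u_0r_0+\Pi\le K+\Pi$. Since $w_b\le2w_0$, we also have $s_b=(\varepsilon-w_b)^2/4\ge K-\varepsilon w_0$. Multiplying (11) by $u_0$ and using $\varepsilon u_0\le4K$ gives
$$
(k-3)\Pi\le KA_a+(2-K)(K+\Pi)+4K\Pi\le\Big(1+\frac K2\Big)A_a+8\Pi .
$$
The last step uses $K\le A_a/2$ and $K\le2$. By hypothesis, $1+K/2\le2(k-11)/(k+1)$. Hence $(k+1)\Pi\le2A_a$. By convexity of $1/w$,
$$
\log\frac{w_b}{w_a}\ge\frac{2\delta}{w_0}\ge\frac{(k+1)\,\delta u_0}{A_a}\ge\frac{k+1}2\log\frac{A_b}{A_a}.
$$
This says that $w_bf_Q(b)\ge w_af_Q(a)>0$. Also $\eta_b\ge\eta_a$, because $A_b>A_a$ and $s_b<s_a$. So $I\ge0$ by (9).

**Statement 2.** By (F2) and (F4), it suffices to show that $\Delta<0$ at every maximizer of $\Lambda$ when $\bar h\le1$. Suppose instead that $\Lambda'=0$ and $\Delta\ge0$ at some point.

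Then $r^2<2$. Since $\varepsilon>2\sqrt2$, we get $u>|r|$ and $w>0$. If $r\le0$, then (5) and (7) give $u\le w\le2u/(k-1)$, which is impossible. So $r>0$.

As $ur\le A$, the first form of (7) gives $wr\le\eta\,[(1+\rho)r^2+\Delta]=2\eta$. By (5), $r^2\le2/(1+\rho)\le2(1-\eta)$. Adding these two bounds gives $ur\le2$. The second form of (7) now yields
$$
(k-3)\,w\le2u+r(\bar h+uw)\le2(r+w)+r+2w .
$$
Thus $(k-7)w\le3r<3\sqrt2$, and
$$
\kappa=(u+r)^2=4ur+w^2<8+\frac{18}{(k-7)^2}.
$$
This contradicts the hypothesis.

**Statement 3.** We have $\bar h/V\to q$ in probability, and the two conditional laws of $u$ are continuous in total variation as functions of the leverage. So $P$ and $Q$ converge in total variation to the known-design laws. Two pairs within distance $\delta$ satisfy $\mathrm{TPR}_1(\alpha)\le\mathrm{TPR}_2(\alpha+\delta)+\delta$, and symmetrically. The limiting curve is continuous, which gives the claim. ∎

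## Appendix C: Omitted Proofs from Section 5

### C.1 Proof of Theorem 5.1 (Zero-One Law for the Newton Score)

Let $t=\sqrt{2\log(1/\alpha)}$, so that $\mu^2/t^2\to\tau$. With $Z\sim\mathcal N(0,1)$, the residual is $\varepsilon-\sqrt qZ$ under OUT and $c(\varepsilon-\sqrt qZ)$ under IN. Hence $\widehat{\Delta\ell}^{\rm NS}/(2\sigma^2)=(\mu-hZ)^2$, which proves the convergence.

Suppose $\tau>1$, and declare membership when $|r|\le\varepsilon-\sqrt q\,t$. Under OUT this implies $Z\ge t$, which has probability at most $\alpha$. Under IN it holds whenever $c|Z|\le\mu-t$, and $\mu-t\to\infty$.

Suppose $\tau<1$. In the reduced pair, $L\le c^{-1}e^{(t+\mu)^2/8}$ on the interval with center $\mu$ and radius $(t-\mu)/2$. Therefore
$$
\mathrm{TPR}(\alpha)\le\Pr\Big(c|Z|>\frac{t-\mu}2\Big)+\frac1c\exp\Big(\frac{(t+\mu)^2}8-\frac{t^2}2\Big)\longrightarrow0 .\qquad∎
$$

### C.2 Proof of Proposition 5.2 (Logistic Threshold)

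Put $g(v)=1/(1+e^v)$, $\omega=g(1-g)$ and $w(v)=v-m-1-e^{-v}$. The function $w$ has derivative at least one and a unique zero $v_0$. Under IN, $U=v-qg(v)$. A change of variables gives
$$
\Lambda_q=\log(1+q\omega)+(v-m)g-\frac{qg^2}2,\qquad
\Lambda_q'=\omega\,(q\psi-w),\qquad \psi=g+\frac{2g-1}{1+q\omega}.
$$

**Statement 1.** For $q<1$ we have $|\psi'|\le1$, so $\Lambda_q$ first increases strictly and then decreases strictly. A nonempty set $\{L>\gamma\}$ is thus an interval $(a,b)$, possibly with $b=\infty$.

As $q\to0$, $\Lambda_q$ converges uniformly to $\Lambda_0$, which is strictly unimodal with mode $v_0$. The set $J_q=\{\Lambda_q\ge\Lambda_q(v_0)\}$ therefore shrinks to $\{v_0\}$. Uniformly on $J_q$,
$$
\partial_q\Lambda_q=\frac{\omega}{1+q\omega}-\frac{g^2}2\ \longrightarrow\ g(v_0)\Big(1-\frac32g(v_0)\Big).
$$
This limit has the sign of $v_0+\log2$. That is the sign of $-w(-\log2)=m+3+\log2$, and hence of $\pi-\pi_*$. The maximizer of $\Lambda_q$ lies in $J_q$, so the case $\pi<\pi_*$ follows from (F4).

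Now let $\pi>\pi_*$. Differentiating the distribution functions $\Phi((v-m-qg)/\sqrt q)$ and $\Phi((v-m)/\sqrt q)$ shows that the frozen derivative equals
$$
\frac\gamma2\Big[\frac{\omega\,w\,f_Q}{1+q\omega}\Big]_a^b ,
$$
where the bracket vanishes at infinity. This is nonnegative if $v_0\in(a,b)$.

Otherwise $(a,b)\subset J_q$, and we write the frozen derivative as $\int_a^b[f_Q\,\partial_qL+(L-\gamma)\,\partial_qf_Q]\,dv$. For $q$ below some $q_0$ that does not depend on $\gamma$, we have $\partial_qL>0$ and $(v-m)^2>q$ on $J_q$. The second inequality holds because $v_0-m>1$, and it means that $\partial_qf_Q>0$. The integral is thus nonnegative, and (F3) applies.

**Statement 2.** The optimal balanced accuracy is $(1+\mathrm{TV})/2$, where TV is the total variation distance between $P$ and $Q$. The event $\{v>m+1\}$ gives
$$
\mathrm{TV}\ge\Phi\big(q^{-1/2}\big)-\Phi\big(q^{-1/2}-q^{1/2}g(m+1)\big).
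$$
The first term exceeds $1/2$ by an amount of order $q^{-1/2}$, and the second is exponentially small in $q$. So $\mathrm{TV}>1/2$ for large $q$.

For $v\ge v_1=\max(m+1,\log q)$ we have $qg\le1$, and hence $\Lambda_q>0$. Therefore
$$
1-\mathrm{TV}=\int\min(f_P,f_Q)\ge Q(v\ge v_1)\longrightarrow\frac12 .
$$
Thus TV tends to $1/2$ from above. ∎
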